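# Optimal Efficiency of Gibbs Measures with a Fixed Number of Pseudo-Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A zig-zag sampler can target a Gibbs measure exactly while drawing a fixed number $b$ of pseudo-observations per iteration, so $b$ appears to have no statistical consequences. However, $b$ restricts which losses can be used, and we determine what this restriction costs. For proper additive losses that only simulate from the model, we find the largest efficiency relative to the Bayes posterior that can be guaranteed however the sample space is arranged. It is the value of a least squares problem over polynomials of degree $b-1$. If the density varies by a factor $R$ on its support, the worst-case value is $\tanh^2\{2(b-1)\operatorname{artanh}R^{-1/2}\}$. For the Laplace location model it is $1-b^{-2}$. For Gaussian data in dimension $D$ it passes from zero to one at $\log b=D/4$. Signed combinations of smoothed $\beta$-divergences attain these values as the bandwidth shrinks, and their Gibbs measures can be sampled exactly.

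**Keywords:** Generalised Bayes, Simulation-based inference, Proper scoring rules, Orthogonal polynomials.

## 1 Introduction

Gibbs measures replace the negative log-likelihood in Bayes' rule by a loss (Bissiri et al., 2016). They suit models that can be simulated but not evaluated, because losses such as kernel scores can be estimated from pseudo-observations (Pacchiardi et al., 2024). Frazier et al. (2024) compared two ways of using these simulations. Inserting an estimated loss into Markov chain Monte Carlo changes the target, and their concentration guarantee then needs a simulation budget that grows with the sample size. Their zig-zag sampler instead leaves the intended Gibbs measure invariant with a fixed number $b\ge2$ of pseudo-observations per iteration. They report that $b\le5$ works well.

That analysis takes the loss as given. Yet $b$ also decides which losses are available, since the gradient must be estimated without bias from $b$ draws. We therefore ask: *how much of the information in the Bayes posterior can a Gibbs measure retain, if it is to be sampled in this way with $b$ pseudo-observations?*

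The question is trivial if the loss may be built from the likelihood of the model at hand, but a user of a simulator does not know that likelihood. We ask instead for a guarantee that survives any volume-preserving relabelling of the sample space, as the efficiency of the Bayes posterior does. We find the best such guarantee exactly. Apart from a sign constraint imposed by propriety, each pseudo-observation after the first is worth one step of the conjugate gradient method.

Section 2 formalises the problem. Section 3 bounds the efficiency of every admissible loss, and Section 4 constructs losses that reach the bound. Section 5 evaluates it in three settings. All proofs are in the Supplement.

## 2 Motivation and Setup

Let $y_1,\dots,y_n\in\mathbb R^D$ be independent draws from $P_{\theta_0}$. The model $\{P_\theta:\theta\in\Theta\subseteq\mathbb R^d\}$ is accessed through a simulator $u=G_\theta(v)$ with random input $v$. For a prior $\pi$, a learning rate $\omega$ and a scoring rule $S$, the Gibbs measure is
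$$
\pi(\theta\mid\mathsf L_n)\propto\pi(\theta)\exp\{-\omega\mathsf L_n(\theta)\},\qquad \mathsf L_n(\theta)=\frac1n\sum_{i=1}^nS(P_\theta,y_i).
$$
Additivity makes sequential updating coherent. We relax it in Section 4.2.

### 2.1 Losses of Order $b$

We say that $S$ has *order $b$* if
$$
S(P,y)=\mathbb E\,s(y;U_{1:b}),\qquad U_1,\dots,U_b\overset{\rm iid}\sim P,
$$
for a measurable $s$ of at most polynomial growth. Throughout, $b\ge2$.

This covers the losses that Algorithm 1 of Frazier et al. (2024) can handle when the simulator is a black box. The algorithm then needs a function $\varphi(y;u_{1:b},\dot u_{1:b})$ of the pseudo-observations and their $\theta$-derivatives that is unbiased for $\partial_\theta S(P_\theta,y)$, whatever the simulator. Suppose that $\varphi$ has polynomial growth, and apply it to $G_\theta(v)=\theta v$ with $v\sim P$. Integrating gives
$$
S(P,y)-S(\delta_0,y)=\mathbb E\int_0^1\varphi(y;\theta U_{1:b},U_{1:b})\,d\theta .
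$$
Thus $S$ has order $b$, up to a function of $y$ that does not affect the Gibbs measure.

For $B\in(0,\infty]$, let $\mathcal P_B$ contain the laws with all moments finite and a bounded density that is at most $B$. Write $S(P,Q)=\int S(P,y)\,Q(dy)$. The rule is *proper* on $\mathcal P_B$ if $S(Q,Q)\le S(P,Q)$ for all $P,Q\in\mathcal P_B$. It is *strictly* proper if equality forces $P=Q$.

### 2.2 Efficiency

We identify a model with the pair $M=(p,\xi)$, where $p$ is the density of $P=P_{\theta_0}$ and $\xi=\partial_\theta\log p_\theta|_{\theta_0}$, so that $\mathbb E_P\xi=0$. Put $\dot p=\xi p$. The estimating function of $S$ is
$$
\psi(y)=\partial_\theta S(P_\theta,y)\big|_{\theta_0}=\mathbb E\Big[s(y;U_{1:b})\sum_{j=1}^b\xi(U_j)\Big].
$$
Define $H=-\mathbb E_P[\psi\xi^\top]$, $J=\mathbb E_P[\psi\psi^\top]$ and $I=\mathbb E_P[\xi\xi^\top]$.

Under the usual regularity conditions, the Gibbs measure is asymptotically normal with covariance $(\omega H)^{-1}$, and its centre has sampling covariance $H^{-1}JH^{-1}/n$ (Dawid et al., 2016; Miller, 2021). For the Bayes posterior both equal $I^{-1}/n$. For $d=1$ we therefore study
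$$
\operatorname{eff}(S,M)=\frac{H^2}{JI}\in[0,1],
$$
which we set to zero if $J$ is zero or undefined. A calibrated Gibbs measure based on $n$ observations is asymptotically as precise as the Bayes posterior based on $n\operatorname{eff}(S,M)$. These asymptotics motivate the definition and are not used in the proofs.

### 2.3 Motivating Examples

*Kernel scores* have order two, with $s=k(u_1,u_2)-2k(u_1,y)$. Up to centring, $\psi=-2\int k(u,\cdot)\dot p(u)\,du$. The kernel $k(u,u')=\xi(u)\xi(u')$ is fully efficient at one model, but choosing it requires the likelihood.

The *$\beta$-divergence* loss of Basu et al. (1998) has $\psi\propto-p^\beta\xi$, again up to centring. It becomes efficient as $\beta\to0$, but it evaluates the density. For integer $\beta$, a smoothed version has order $\beta+1$. Additional pseudo-observations thus seem to lead away from the efficient case $\beta=0$.

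### 2.4 Research Gap

Functionals with an unbiased estimator from $b$ draws are polynomials of degree at most $b$ (Halmos, 1946). Ferro (2014) and Frongillo et al. (2022) develop this idea for scoring rules, and the latter recover the logarithmic loss on finite spaces with an unbounded random number of draws. Briol et al. (2019) compute the asymptotic variance of minimum kernel score estimators and study the choice of kernel in specific models. Lu et al. (2026) reduce the simulation budget needed to approximate the Gibbs measure of a given loss. We know of no result that optimises efficiency over all losses of a given order. We make two contributions.

* **C.1** We bound the efficiency of every proper loss of order $b$. The bound holds on a finite family of models that does not depend on the loss, so it cannot be avoided by tuning a kernel or bandwidth to that family.
* **C.2** We construct bounded, strictly proper losses of order $b$ that reach this bound and satisfy the requirements of the zig-zag sampler.

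## 3 Efficiency with a fixed number of pseudo-observations

### 3.1 Maintained assumptions

**Assumption 1.** The density satisfies $A:=\sup p<\infty$ and $A\le B$. The Fisher information $I$ is finite and positive definite.

For $d=1$, define the *spectrum* of $M$ as the probability measure $\mu$ on $(0,A]$ given by
$$
\int g\,d\mu=I^{-1}\,\mathbb E_P\big[g\{p(Y)\}\,\xi(Y)^2\big].
$$
It records how the Fisher information is distributed over the heights of the density. Volume-preserving relabellings of $\mathbb R^D$ leave it unchanged.

**Assumption 2.** The parameter is scalar, and $\mu$ has infinite support.

We call $M$ *balanced* if $\mathbb E_P[\xi(Y)\mid p(Y)]=0$. Location models with finite Fisher information are balanced, because $g(p)\dot p$ is then a spatial derivative and integrates to zero.

Let $\mathcal W_b(B)$ be the cone of polynomials $w$ of degree at most $b-1$ with $w(0)=0$ and $w\ge0$ on $[0,B)$. The central quantity of this paper is
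$$
e_b(\mu,B)=1-\inf_{w\in\mathcal W_b(B)}\int(1-w)^2\,d\mu. \tag{1}
$$

### 3.2 Main Result

A *histogram model* is supported on finitely many disjoint bounded Borel sets of equal volume, called cells. Its density and its $\xi$ are constant on each cell. Permuting the cells of $M'$ by $\sigma$ gives a *rearrangement* $M'_\sigma$.

We say that $M'=(p',\xi')$ is *$\epsilon$-close* to $M$ if $p'\le B$, the spectrum of $M'$ is carried by $(0,A]$, and
$$
\|p'-p\|_1+\big\|\xi'\sqrt{p'}-\xi\sqrt p\big\|_2\le\epsilon .
$$
It is *$\epsilon$-close up to signs* if this holds with $|\xi'|$ and $|\xi|$ in place of $\xi'$ and $\xi$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and let $\epsilon>0$. There is a histogram model $M'$, $\epsilon$-close to $M$ up to signs, such that every rule $S$ of order $b$ that is proper on $\mathcal P_B$ satisfies*
$$
\min_\sigma\operatorname{eff}(S,M'_\sigma)\le e_b(\mu,B)+\epsilon .
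$$
*If $M$ is balanced, then $M'$ can be taken $\epsilon$-close to $M$. The bound also holds, with $2\epsilon$ in place of $\epsilon$, after sufficiently small Gaussian noise is added to each $M'_\sigma$. The noise level does not depend on $S$.*

The noisy models have smooth positive densities, and hence smooth simulators given by conditional quantiles. The bound is therefore not caused by discontinuities.

### 3.3 Ramifications

Dropping the sign constraint in (1) leads to the Christoffel function of $\mu$ at the origin,
$$
\chi_b(\mu)=\min\Big\{\int\rho^2\,d\mu:\ \deg\rho\le b-1,\ \rho(0)=1\Big\}.
$$
The efficient estimating function solves the linear equation $p\,\xi=\dot p$. The functions $w(p)\xi$ range over the span of $\dot p,\,p\dot p,\dots,p^{b-2}\dot p$, which is the Krylov space of that equation. Hence $\chi_b(\mu)$ is the squared relative error, in $L^2(P)$, after $b-1$ conjugate gradient steps.

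**Lemma 1.** *Suppose Assumptions 1 and 2 hold, and put $k=2\lfloor b/2\rfloor$. Then*
$$
0<\chi_b(\mu)\le1-e_b(\mu,B)\le\int\min\Big\{1,\frac{A}{k^2x}\Big\}^2\mu(dx).
$$
*If $b$ is odd, then $e_b(\mu,\infty)\le1-\chi_{b-1}(\mu)$. In particular, $e_3(\mu,\infty)=e_2(\mu,\infty)$.*

No fixed $b$ guarantees full efficiency, although the deficit vanishes as $b\to\infty$. With $b$ pseudo-observations, a loss can use the information carried where the density exceeds roughly $A/b^2$. If the loss must be proper without any bound on the density, a third pseudo-observation adds nothing to the guarantee.

## 4 Zig-zag sampling with optimal losses

### 4.1 Extrapolated $\beta$-divergences

Let $K_h$ be the $N(0,h^2I_D)$ density. For points $x_1,\dots,x_j$ with mean $\bar x$, put
$$
\kappa_h(x_{1:j})=\int\prod_{i=1}^jK_h(z-x_i)\,dz=\frac{\exp\{-\sum_i\|x_i-\bar x\|^2/(2h^2)\}}{j^{D/2}(2\pi h^2)^{(j-1)D/2}} .
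$$
For $w(x)=\sum_{k=1}^{b-1}c_kx^k$, let $S_{w,h}$ be the rule of order $b$ defined by
$$
s(y;u_{1:b})=\sum_{k=1}^{b-1}c_k\left\{\frac{\kappa_h(u_{1:k+1})}{k+1}-\frac{\kappa_h(y,u_{1:k})}{k}\right\}. \tag{2}
$$
The $k$th term is a multiple of the $\beta$-divergence loss with $\beta=k$, applied after smoothing both model and data. The first term is a Gaussian kernel score. The coefficients, which may be negative, extrapolate from $\beta=1,\dots,b-1$ towards $\beta=0$.

**Theorem 2.** *Let $w\in\mathcal W_b(B)$ be nonzero.*

*(i) The rule $S_{w,h}$ is bounded. It is strictly proper among all densities bounded by $B$, and among all probability measures if $B=\infty$.*

*(ii) Under Assumption 1, $H\to\mathbb E_P[w(p)\xi\xi^\top]$ and $J\to\operatorname{Var}_P\{w(p)\xi\}$ as $h\to0$. In particular, for $d=1$,*
$$
\liminf_{h\to0}\operatorname{eff}(S_{w,h},M)\ge1-\int(1-w)^2\,d\mu .
$$

*(iii) Suppose $G_\theta(v)$ is continuously differentiable in $\theta$ with $\|\partial_{\theta_j}G_\theta(v)\|\le c_G$. Then $\partial_{\theta_j}s\{y;G_\theta(v_{1:b})\}$ is unbiased for $\partial_{\theta_j}S_{w,h}(P_\theta,y)$, and its absolute value is at most*
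$$
\frac{2c_G}{h}\sum_{k=1}^{b-1}|c_k|(2\pi h^2)^{-kD/2}.
$$

Part (iii) supplies the unbiased gradient and the computational bound that Algorithm 1 of Frazier et al. (2024) requires of the loss. By their Theorem 2, that algorithm then has invariant distribution $\pi(\theta\mid\mathsf L_n)$.

The minimiser in (1) satisfies $\int w\,d\mu=\int w^2\,d\mu$, because it is a projection onto a cone. In a balanced model the limits of $H$ and $J$ therefore agree, and $\omega=n$ is the calibrated learning rate.

Together, the two theorems answer our question. Let $\mathcal N_\epsilon$ contain all volume-preserving relabellings of all models with bounded density that are $\epsilon$-close to $M$.

**Corollary 1.** *Let $M$ be balanced and satisfy Assumptions 1 and 2. Then*
$$
\lim_{\epsilon\downarrow0}\ \sup_{(S_k)}\ \inf_{M'\in\mathcal N_\epsilon}\ \liminf_{k\to\infty}\operatorname{eff}(S_k,M')=e_b(\mu,B),
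$$
*where the supremum is over sequences of rules of order $b$ that are proper on $\mathcal P_B$. Without balance, the same holds if closeness is taken up to signs.*

### 4.2 Losses that couple several observations

A loss has *order $(b,r)$* if $\mathsf L_n(\theta)$ is the average of $\mathbb E\,s(y_{i_1},\dots,y_{i_r};U_{1:b})$ over all $r$-tuples of distinct indices, where $s$ has polynomial growth. Propriety now refers to $S(P,Q)=\int s\,dQ^{\otimes r}dP^{\otimes b}$. Efficiency is defined as before, using the Hájek projection
$$
\psi(y)=\sum_{i=1}^r\mathbb E\Big[s(Y_{1:r};U_{1:b})\sum_{j=1}^b\xi(U_j)\ \Big|\ Y_i=y\Big].
$$

**Theorem 3.** *Theorem 1 holds for losses of order $(b,r)$, with $e_{b+r-1}$ in place of $e_b$. Suppose also that $b$ is even or $r$ is odd. Then for every nonzero $w\in\mathcal W_{b+r-1}(B)$ there are losses of order $(b,r)$ with the properties in Theorem 2, apart from the value of the constant in (iii).*

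In these cases an observation can replace a pseudo-observation one for one. In particular, $b=2$ approaches full efficiency as $r\to\infty$, at the price of additivity.

### 4.3 Relation to previous results

The unsmoothed form of (2) is a separable Bregman score (see Kanamori and Fujisawa, 2014). Smoothing the model and the data with the same kernel goes back to Basu and Lindsay (1994). The new point is that no other loss of order $b$ gives a better guarantee.

The proof averages a loss over permutations, as in the Hunt–Stein theorem and the symmetrisation of Minsky and Papert (1969). Its conclusion is a statistical analogue of the optimality of Krylov methods for linear equations (Nemirovsky, 1991). The Chebyshev extremal problem below is classical, and also appears in support size estimation (Wu and Yang, 2019). The proof of Theorem 5 adapts Szegő's use of Jensen's inequality to bound Christoffel functions.

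## 5 Applications

### 5.1 Location Models

Write $(\alpha)_k=\alpha(\alpha+1)\cdots(\alpha+k-1)$.

**Corollary 2.** *Suppose $x/A$ has a $\operatorname{Beta}(\alpha,\gamma)$ law under $\mu$, with $\gamma\le\alpha+1$. Then*
$$
e_b(\mu,A)=1-\frac{(b-1)!\,(\gamma)_{b-1}}{(\alpha+1)_{b-1}(\alpha+\gamma)_{b-1}},\qquad e_b(\mu,\infty)=e_{2\lfloor b/2\rfloor}(\mu,A).
$$

Three standard location models are of this form.

| Model | $(\alpha,\gamma)$ | $1-e_b(\mu,A)$ | $e_2$ | $e_4$ | $e_5$ |
|---|---|---|---|---|---|
| Laplace | $(1,1)$ | $1/b^2$ | 0.750 | 0.938 | 0.960 |
| Logistic | $(1,3/2)$ | $3/\{b(2b+1)\}$ | 0.700 | 0.917 | 0.945 |
| Cauchy | $(3/2,3/2)$ | $6/\{b(b+1)(2b+1)\}$ | 0.800 | 0.967 | 0.982 |

Here five pseudo-observations retain almost all the information, provided they are used in a loss of order five. Using them to average a kernel score leaves the guarantee at $e_2$.

### 5.2 Densities with a Bounded Range

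The next result allows any parameter dimension and needs no knowledge of the spectrum. Fix $0<a<A$ and put $R=A/a$. With $T_k$ the Chebyshev polynomials, define
$$
e^*=\tanh^2\{2(b-1)\operatorname{artanh}R^{-1/2}\},\qquad w^*(x)=1-\frac{T_{b-1}\big(\frac{A+a-2x}{A-a}\big)}{T_{b-1}\big(\frac{A+a}{A-a}\big)} .
$$

**Theorem 4.** *Consider the models with finite positive definite Fisher information whose density takes values in $\{0\}\cup[a,A]$.*

*(i) We have $w^*\in\mathcal W_b(A)$, and $w^*\in\mathcal W_b(\infty)$ if $b$ is even. In every such model, $S_{w^*,h}$ satisfies $\lim_{h\to0}H^{-1}JH^{-1}\preceq I^{-1}/e^*$.*

*(ii) The class contains a one-parameter histogram model $M'$ with $2b+1$ cells such that $\min_\sigma\operatorname{eff}(S,M'_\sigma)\le e^*$ for every rule $S$ of order $b$ that is proper on $\mathcal P_A$.*

The required $b$ thus grows like $\sqrt R$. For $R=100$, kernel scores can guarantee an efficiency of 3.9% and rules of order five 44%. Reaching 95% takes $b=12$.

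### 5.3 High-Dimensional Data

Let $\mu_D$ be the spectrum of the model that shifts one coordinate of $N(0,I_D)$, and let $\Phi$ be the standard normal distribution function.

**Theorem 5.** *Fix $\tau\in\mathbb R$. If $D\to\infty$ and $\log b=D/4+\{\tau+o(1)\}\sqrt{D/8}$, then $e_b(\mu_D,B)\to\Phi(\tau)$, uniformly over $B\in[(2\pi)^{-D/2},\infty]$.*

A guarantee that uses no knowledge of the geometry of this model therefore needs $e^{D/4+O(\sqrt D)}$ pseudo-observations per iteration.

## 6 Discussion

Exact sampling makes the target independent of $b$ once the loss is fixed. The best available target still depends on $b$, and (1) gives the dependence.

The results have a definite scope. They describe worst cases over relabellings, and a loss adapted to a known geometry can do better. They count pseudo-observations per iteration and not total running time. Indeed, the bound in Theorem 2(iii) grows as $h$ shrinks, and the optimum is reached only in that limit. They do not cover an unbounded random number of draws, or weights fitted to the whole sample as in Gallant and Tauchen (1996).

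Two cases remain open. We have not shown that the bound in Theorem 3 is attained when $b$ is odd and $r$ is even. For unbalanced models, we have not determined how much is gained by knowing the signs of $\xi$.

# Supplement

## A Proofs of Main Results

We prove the upper bounds for general order $(b,r)$. Scoring rules are the case $r=1$.

### A.1 Lemmas

**Lemma 2.** *Let $M'$ be a one-parameter histogram model with spectrum $\mu'$. Let it have height $x_i\in(0,B]$ and value $\xi_i$ on the cell $C_i$, for $i=1,\dots,N$. Suppose that the heights take at least $b+r$ distinct values, and that the $\xi_i$ sum to zero over the cells of each height. Let $X$ be the set of heights shared by two or more cells. Then every loss of order $(b,r)$ that is proper on $\mathcal P_B$ satisfies*
$$
\min_\sigma\operatorname{eff}(S,M'_\sigma)\le1-\inf_w\int(1-w)^2\,d\mu',
$$
*where $w$ ranges over polynomials of degree at most $b+r-2$ with $w(0)=0$ and $w\ge0$ on $X$.*

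*Proof.* Let $\delta$ be the volume of a cell, and put $z_i=x_i\xi_i$. Let $e$ be the minimum on the left. The right side is nonnegative, so we may assume $e>0$.

**Step 1: consequences of propriety.** For $v\in\mathbb R^N$, let $P^\sigma_v$ be the signed measure with density $v_i$ on $C_{\sigma(i)}$. Then
$$
\mathsf S^\sigma(v,v')=\int s\,d(P^\sigma_{v'})^{\otimes r}\,d(P^\sigma_v)^{\otimes b}
$$
is a polynomial, homogeneous of degree $b$ in $v$ and of degree $r$ in $v'$. Write $D_1$ and $D_2$ for derivatives in the two arguments.

Consider the convex set $\Delta=\{v:0\le v_i\le B,\ \delta\sum_iv_i=1\}$. It contains $x$. The heights are not all equal, so the constant vector in $\Delta$ has entries in $(0,B)$. Hence $\Delta$ has nonempty interior in its hyperplane.

At an interior point $v$, propriety says that $\mathsf S^\sigma(\cdot,v)$ is minimised over $\Delta$ at $v$. For $\sum_i\zeta_i=0$, it follows that $D_1\mathsf S^\sigma(v,v)[\zeta]=0$ and $D_1^2\mathsf S^\sigma(v,v)[\zeta,\zeta]\ge0$. Differentiate the first identity in the direction $\zeta$, and extend to $x$ by continuity. This gives
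$$
D_1\mathsf S^\sigma(x,x)[\zeta]=0,\qquad D_1D_2\mathsf S^\sigma(x,x)[\zeta,\zeta]\le0\qquad\text{whenever }\textstyle\sum_i\zeta_i=0. \tag{3}
$$

**Step 2: averaging preserves the guarantee.** Let $\psi_\sigma$ be the estimating function at $M'_\sigma$, and let $g^\sigma_i$ be the mean of $-\psi_\sigma$ over $C_{\sigma(i)}$. By the definition of $\psi_\sigma$,
$$
-D_1D_2\mathsf S^\sigma(x,x)[z,\zeta']=\delta\sum_ig_i^\sigma\zeta'_i\qquad\text{for all }\zeta'\in\mathbb R^N. \tag{4}
$$
Give $\mathbb R^N$ the inner product $\langle g,g'\rangle=\delta\sum_ix_ig_ig_i'$. At $M'_\sigma$ we have $I=\|\xi\|^2$ and $H=\langle g^\sigma,\xi\rangle$, and Jensen's inequality gives $J\ge\|g^\sigma\|^2$. By (3) and (4), $H\ge0$. Since $e>0$, also $H\ne0$. Therefore
$$
\langle g^\sigma,\xi\rangle>0,\qquad\langle g^\sigma,\xi\rangle\ge\sqrt e\,\|g^\sigma\|\,\|\xi\|. \tag{5}
$$
Let $\bar g$ and $\bar{\mathsf S}$ be the averages of $g^\sigma$ and $\mathsf S^\sigma$ over all permutations. They satisfy (3) and (4) by linearity, and (5) by the triangle inequality.

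**Step 3: the form of the average.** The polynomial $\bar{\mathsf S}$ is invariant under simultaneous permutations of $v$ and $v'$. It is thus a linear combination of sums over distinct indices,
$$
\sum_{i_1,i_2,\dots}\ \prod_lv_{i_l}^{j_l}(v'_{i_l})^{k_l},\qquad\sum_lj_l=b,\quad\sum_lk_l=r.
$$
Inclusion–exclusion over coincidences of the indices expresses each such sum through the power sums
$$
t_{jk}(v,v')=\delta\sum_iv_i^j(v_i')^k,\qquad j\le b,\ k\le r,\ (j,k)\ne(0,0).
$$
So $\bar{\mathsf S}=F\{(t_{jk})\}$ for some polynomial $F$. Let $F_{jk}$ be its first partial derivatives, evaluated at $v=v'=x$.

Call $\zeta$ *balanced* if it sums to zero over the cells of each height. For such $\zeta$, $D_1t_{jk}(x,x)[\zeta]=0$ for all $j,k$. The terms containing second derivatives of $F$ then drop out of the chain rule. Hence, for every $\zeta'$,
$$
-D_1D_2\bar{\mathsf S}(x,x)[\zeta,\zeta']=\delta\sum_if(x_i)\zeta_i\zeta_i',\qquad f(t)=-\sum_{j,k\ge1}jk\,F_{jk}\,t^{j+k-2}. \tag{6}
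$$
The vector $z$ is balanced. Comparing (4) with (6) gives $\bar g_i=w(x_i)\xi_i$, where $w(t)=tf(t)$.

**Step 4: degree and sign.** By the first part of (3), the polynomial
$$
\sum_{j\ge1,\,k\ge0}jF_{jk}\,t^{j+k-1}
$$
takes the same value at every $x_i$. Its degree is at most $b+r-1$, and there are at least $b+r$ distinct heights, so it is constant. Its coefficient of $t^{b+r-1}$ is $bF_{br}$, so $F_{br}=0$. Hence $\deg w\le b+r-2$.

If $x_i=x_{i'}$ with $i\ne i'$, the difference of the $i$th and $i'$th unit vectors is balanced. Inserting it into (3) and (6) gives $f(x_i)\ge0$. Thus $w\ge0$ on $X$.

Finally, (5) for $\bar g$ says that $\int w\,d\mu'>0$ and
$$
e\le\frac{(\int w\,d\mu')^2}{\int w^2\,d\mu'}=1-\int(1-cw)^2\,d\mu',\qquad c=\frac{\int w\,d\mu'}{\int w^2\,d\mu'}>0.
$$
The polynomial $cw$ is admissible, which proves the lemma. ∎

**Lemma 3.** *If $M_k$ is $\epsilon_k$-close to $M$ up to signs and $\epsilon_k\to0$, then every moment of the spectrum of $M_k$ converges to that of $\mu$.*

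*Proof.* We have $\xi_k^2p_k\to\xi^2p$ in $L^1$ and $p_k\to p$ in measure. Hence $\int g(p_k)\xi_k^2p_k\to\int g(p)\xi^2p$ for bounded continuous $g$. The spectra therefore converge weakly, and all are carried by $[0,A]$. ∎

*Proof of Lemma 1.* Rescale so that $A=1$. The minimiser $\rho^*$ defining $\chi_b$ is orthogonal, under $x\,\mu(dx)$, to all polynomials of degree at most $b-2$. It is therefore the orthogonal polynomial of degree $b-1$ for that measure, and
$$
\rho^*(x)=\prod_{i=1}^{b-1}(1-x/\zeta_i),\qquad\zeta_i\in(0,1). \tag{7}
$$
Since $\mu$ has infinite support, $\chi_b>0$. Taking $\rho=1-w$ shows that $\chi_b\le1-e_b$.

For the upper bound, take the Fejér polynomial
$$
\rho(x)=\frac{1-T_k(1-2x)}{2k^2x},
$$
which has degree $k-1$ and satisfies $\rho(0)=1$. At $x=\sin^2\vartheta$ it equals $\sin^2(k\vartheta)/(k^2\sin^2\vartheta)$, so $0\le\rho(x)\le\min\{1,1/(k^2x)\}$ on $(0,1]$. Since $k$ is even, $\rho(x)<0$ for $x>1$. Hence $1-\rho\in\mathcal W_b(\infty)$, which gives the bound.

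Now let $b$ be odd and $w\in\mathcal W_b(\infty)$. The coefficient of $x^{b-1}$ is nonpositive in $1-w$, and it is positive in $\rho^*$ by (7). Some convex combination of the two therefore has degree at most $b-2$. By convexity and the minimality of $\rho^*$, this gives $\chi_{b-1}\le\int(1-w)^2d\mu$. Finally, $e_2=1-\chi_2$ because $x/\zeta_1\in\mathcal W_2(\infty)$, and $e_3\ge e_2$. ∎

### A.2 Main Results

*Proof of Theorem 1 and of the first part of Theorem 3.* For large $k$, the grid
$$
X_k=\{j/k:1\le j\le k^2\}\cap(0,B]
$$
has at least $b+r$ points. We construct a histogram model $M_k$ that satisfies the hypotheses of Lemma 2 with $X\supseteq X_k$. It will be $1/k$-close to $M$, up to signs if $M$ is not balanced.

**Step 1: discretisation.** For $\eta>0$ and $j\ge1$, put
$$
E_j=\{j\eta<p\le(j+1)\eta\},\qquad p_\eta=\sum_jj\eta\,1_{E_j}.
$$
Only finitely many $E_j$ are nonempty. Each has finite volume, and $\xi\in L^2(E_j)$. Moreover $\int p_\eta<1$. As $\eta\to0$, dominated convergence gives $p_\eta\to p$ in $L^1$ and $\xi\sqrt{p_\eta}\to\xi\sqrt p$ in $L^2$.

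On each $E_j$ of positive volume, discard the part outside a large ball, and approximate $\xi$ in $L^2$ by a simple function. Cut each level set of that function into pairs of cells of a small volume $\delta$, discard the remainders, and give these cells the height $j\eta$.

If $M$ is balanced, then $\int_{E_j}\xi\,dy=\mathbb E_P[\xi1_{E_j}/p]=0$. The mean of the simple function over the cells in $E_j$ can then be made arbitrarily small, and we subtract it. Otherwise, we change its sign on one cell of each pair. In both cases the values sum to zero at each height.

**Step 2: extra cells.** The cells so far carry mass at most $\int p_\eta<1$. If $\delta$ is small, we can add two cells of volume $\delta$ for each height in $X_k$, outside $\bigcup_jE_j$, without reaching mass one. Spread the remaining mass evenly over enough further cells that their height is at most $B$. Set $\xi'=0$ on all added cells, so that they do not contribute to the spectrum.

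Choose first $\eta$, then the approximations in Step 1, and then $\delta$. The added mass is at most the $L^1$ error made in Step 1. This yields the required $M_k$.

**Step 3: passage to the limit.** Let $\mu_k$ be the spectrum of $M_k$. Consider polynomials $w$ of degree at most $b+r-2$ with $w(0)=0$ and $w\ge0$ on $X_k$. Choose $w_k$ among them that minimises $\int(1-w)^2d\mu_k$ to within $1/k$. This choice does not depend on $S$, and Lemma 2 gives
$$
\min_\sigma\operatorname{eff}\{S,(M_k)_\sigma\}\le1-\int(1-w_k)^2\,d\mu_k+1/k .
$$
The integrals here are at most 2. By Lemma 3, the moment matrices of $\mu_k$ converge to that of $\mu$, which is positive definite by Assumption 2. The coefficients of $w_k$ are therefore bounded.

Every limit point of $(w_k)$ lies in $\mathcal W_{b+r-1}(B)$, because the grids become dense in $[0,B)$. The upper limit of the right side is thus at most $e_{b+r-1}(\mu,B)$. Take $M'=M_k$ with $k$ large.

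**Step 4: adding noise.** Let $M^h_\sigma$ be the convolution of $M'_\sigma$ with $K_h$. Let $I^h_\sigma$ and $I'$ be the Fisher informations of these two models. The loss
$$
S^h(P,Q)=S(K_h*P,K_h*Q)
$$
has order $(b,r)$ and is proper on $\mathcal P_B$.

If $\psi$ is the estimating function of $S$ at $M^h_\sigma$, then that of $S^h$ at $M'_\sigma$ is $K_h*\psi$. The two have the same $H$. By Jensen's inequality, the second has no larger $J$. Hence
$$
\operatorname{eff}(S,M^h_\sigma)\le\operatorname{eff}(S^h,M'_\sigma)\,I'/I^h_\sigma .
$$
Fatou's lemma gives $\liminf_{h\to0}I_\sigma^h\ge I'$ for each of the finitely many $\sigma$. Applying Step 3 to $S^h$ completes the proof. ∎

*Proof of Theorem 2.* Put $f(x)=w(x)/x$. Let $V''=f$ with $V(0)=V'(0)=0$, and write $p_h=K_h*P$ and $q_h=K_h*Q$. Taking expectations in (2) gives
$$
S_{w,h}(P,y)=\int\{p_hV'(p_h)-V(p_h)\}\,dz-\{K_h*V'(p_h)\}(y). \tag{8}
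$$

(i) Boundedness is clear from (2). By (8),
$$
S(P,Q)-S(Q,Q)=\int\{V(q_h)-V(p_h)-V'(p_h)(q_h-p_h)\}\,dz .
$$
Smoothing preserves the bound $B$. On that range $V$ is strictly convex, since $f$ is a nonzero nonnegative polynomial there. The integral is therefore nonnegative, and it vanishes only if $p_h=q_h$. That forces $P=Q$.

(ii) Differentiating (8) in the direction $\dot p$ gives
$$
\psi=\mathbb E_Pg_h-g_h,\qquad g_h=K_h*\{f(p_h)\,(K_h*\dot p)\}. \tag{9}
$$
Since $p$ is bounded, $\dot p\in L^2(dy)$, and so $K_h*\dot p\to\dot p$ in $L^2(dy)$. Also $f(p_h)\to f(p)$ boundedly almost everywhere. Convolution with $K_h$ is a contraction that converges strongly to the identity. Hence $g_h\to f(p)\dot p=w(p)\xi$ in $L^2(dy)$, and therefore in $L^2(P)$. This gives both limits.

Let $d=1$. If $\int w\,d\mu>0$, the limiting efficiency is at least
$$
\frac{(\int w\,d\mu)^2}{\int w^2\,d\mu}\ge1-\int(1-w)^2d\mu .
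$$
Otherwise the claimed lower bound is not positive, and there is nothing to prove.

(iii) Let each of $x_1,\dots,x_{k+1}$ move with speed at most $c_G$, and put $\varsigma^2=\sum_i\|x_i-\bar x\|^2$. By Cauchy–Schwarz, the derivative of $\kappa_h(x_{1:k+1})$ is bounded in absolute value by
$$
\kappa_h(x_{1:k+1})\,\frac{\varsigma\sqrt{k+1}\,c_G}{h^2}\le\frac{c_G}{h}(2\pi h^2)^{-kD/2},
$$
where we used $\varsigma e^{-\varsigma^2/(2h^2)}\le h$. Summing over the terms of (2) gives the bound. Dominated convergence gives unbiasedness. ∎

*Proof of Corollary 1.* Borel sets of equal finite volume are isomorphic as measure spaces, so the rearrangements in Theorem 1 belong to $\mathcal N_\epsilon$. There are finitely many of them. One of them therefore has efficiency at most $e_b+\epsilon$ along a subsequence of $(S_k)$, which proves the upper bound.

For the lower bound, take $S_k=S_{w,1/k}$ with $w$ optimal in (1). Apply Theorem 2(ii) to each $M'\in\mathcal N_\epsilon$. Relabelling preserves spectra, so by Lemma 3 the infimum of the resulting bounds tends to $e_b(\mu,B)$ as $\epsilon\to0$. ∎

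*Proof of the second part of Theorem 3.* The polynomial $f=w/x$ has degree at most $(b-2)+(r-1)$ and is nonnegative on $[0,B)$. Its zeros in $(0,B)$ have even multiplicity. It is thus a positive multiple of a product of quadratics and at most one linear factor, each nonnegative on $[0,B)$.

One of $b-2$ and $r-1$ is even. We can therefore group the factors as $f=f_1f_2$, with both nonnegative on $[0,B)$, $\deg f_1\le b-2$ and $\deg f_2\le r-1$. Let $V''=f_1$ with $V(0)=V'(0)=0$, and define
$$
S(P,Q)=\int f_2(q_h)\{p_hV'(p_h)-V(p_h)-q_hV'(p_h)\}\,dz .
$$
This is a linear combination of terms $\int p_h^jq_h^k=\mathbb E\,\kappa_h(U_{1:j},Y_{1:k})$ with $1\le j\le b$ and $k\le r$. It therefore has order $(b,r)$, with a bounded estimator. The gradient estimator is unbiased and bounded as in Theorem 2(iii).

The difference $S(P,Q)-S(Q,Q)$ is the integral in the proof of Theorem 2(i), with the extra weight $f_2(q_h)$. This weight is positive almost everywhere, since $q_h$ is analytic and not constant. Strict propriety follows.

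Finally,
$$
\partial_\theta S(P_\theta,Q)\big|_{\theta_0}=\int f_2(q_h)f_1(p_h)(p_h-q_h)(K_h*\dot p)\,dz .
$$
This vanishes at $Q=P$, and its centred first variation in $Q$ there is (9). The limits in Theorem 2(ii) are therefore unchanged. ∎

*Proof of Corollary 2.* Rescale so that $A=1$, and put $k=b-1$. The polynomial (7) is orthogonal for the weight $x^\alpha(1-x)^{\gamma-1}$. It is therefore the Jacobi polynomial
$$
\rho^*(x)=\frac{P_k^{(\alpha,\gamma-1)}(1-2x)}{P_k^{(\alpha,\gamma-1)}(1)}={}_2F_1(-k,k+\alpha+\gamma;\alpha+1;x).
$$
Orthogonality gives $\int\rho^*(1-\rho^*)\,d\mu=0$. By the Pfaff–Saalschütz identity,
$$
\chi_b=\int\rho^*d\mu={}_3F_2(-k,k+\alpha+\gamma,\alpha;\alpha+1,\alpha+\gamma;1)=\frac{k!\,(\gamma)_k}{(\alpha+1)_k(\alpha+\gamma)_k}.
$$
If $\alpha'>-1$ and $\alpha\ge\max\{\alpha',-1/2\}$, then $|P_k^{(\alpha,\alpha')}|$ attains its maximum over $[-1,1]$ at $1$ (Szegő, 1975, Theorem 7.32.1). Hence $1-\rho^*\in\mathcal W_b(1)$, and $e_b(\mu,1)=1-\chi_b$.

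For even $b$, (7) is negative on $(1,\infty)$, so $1-\rho^*\in\mathcal W_b(\infty)$. For odd $b$, Lemma 1 then gives $e_b(\mu,\infty)=e_{b-1}(\mu,\infty)$.

For the table, put $x=p(Y)/A$. Under $P$, it has law $\operatorname{Beta}(1,1)$, $\operatorname{Beta}(1,1/2)$ and $\operatorname{Beta}(1/2,1/2)$ in the Laplace, logistic and Cauchy models. The weight $\xi^2$ is proportional to $1$, $1-x$ and $x(1-x)$, respectively. ∎

*Proof of Theorem 4.* Put $\varrho=1/T_{b-1}\{(R+1)/(R-1)\}$. Since $(R+1)/(R-1)=\cosh(2\operatorname{artanh}R^{-1/2})$, we have $e^*=1-\varrho^2$.

(i) For $x\in[0,A]$, the argument of $T_{b-1}$ in the numerator of $w^*$ lies in $[-1,(R+1)/(R-1)]$, so $w^*(x)\ge0$. For $x>A$ and even $b$, that numerator is negative. This proves the first claim.

On $[a,A]$ we have $|1-w^*|\le\varrho$, which is equivalent to $(w^*)^2\le2w^*-e^*$. Reparametrise so that $I$ is the identity. The limits in Theorem 2(ii) then satisfy $H\succeq(1-\varrho)I$ and
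$$
J\preceq\mathbb E_P[w^*(p)^2\xi\xi^\top]\preceq2H-e^*I\preceq H^2/e^* .
$$
The last step is $(H-e^*I)^2\succeq0$, as in the Kantorovich inequality. Multiplying on both sides by $H^{-1}$ proves (i).

(ii) Let $x_1<\dots<x_b$ be the points of $[a,A]$ at which $1-w^*$ alternates between $\varrho$ and $-\varrho$. Let $L_1,\dots,L_b$ be their Lagrange basis polynomials. The signs of $L_j(0)$ alternate in the same way. Interpolating $1-w^*$ at zero therefore gives $\varrho\sum_j|L_j(0)|=1$.

Let $\mu'$ put mass $\varrho|L_j(0)|$ at $x_j$. For any $\rho$ of degree at most $b-1$ with $\rho(0)=1$,
$$
\varrho=\varrho\sum_jL_j(0)\rho(x_j)\le\int|\rho|\,d\mu'\le\Big(\int\rho^2d\mu'\Big)^{1/2}.
$$
Take two cells of each height $x_j$, with $\xi=\pm\{\mu'(\{x_j\})/x_j\}^{1/2}$. Add one cell of a different height in $(a,A)$, with $\xi=0$. Choose the common volume so that the total mass is one. This model has spectrum $\mu'$ and $b+1$ distinct heights. Lemma 2 bounds the smallest efficiency by $1-\varrho^2=e^*$. ∎

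*Proof of Theorem 5.* Rescale so that $A=1$, and put $m=D/2$. Weighting $N(0,I_D)$ by $\xi^2=y_1^2$ turns the law of $\|Y\|^2$ into $\chi^2_{D+2}$. So $\mu_D$ is the law of $e^{-t}$ with $t\sim\operatorname{Gamma}(m+1,1)$.

By assumption, $2\log b=m+\{\tau+o(1)\}\sqrt m$. Lemma 1 and the central limit theorem give $\limsup(1-e_b)\le1-\Phi(\tau)$, uniformly in $B$. By Lemma 1 again, it remains to show that $\liminf\chi_b(\mu_D)\ge1-\Phi(\tau')$ for every $\tau'>\tau$.

**Step 1: a change of measure.** Let $Z$ be a standard normal variable conditioned to exceed $\tau'$, and let $W$ be an independent standard Cauchy variable. Put
$$
\varepsilon=e^{-m-\sqrt mZ},\qquad X=\frac{\varepsilon W^2}{1+\varepsilon W^2},
$$
and let $\nu$ be the law of $X$. For $c>0$ we have the Poisson integrals
$$
\mathbb E\log|1-cW^2|=\log(1+c),\qquad\mathbb E\log(1+cW^2)=2\log(1+\sqrt c).
$$
For $\zeta\in(0,1)$,
$$
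1-\frac X\zeta=\frac{1-\varepsilon(\zeta^{-1}-1)W^2}{1+\varepsilon W^2},
$$
so $\mathbb E[\log|1-X/\zeta|\mid Z]\ge-2\sqrt\varepsilon$. By (7) and Jensen's inequality,
$$
\log\chi_b(\mu_D)\ge\mathbb E\log\rho^*(X)^2-\mathrm{KL}(\nu\|\mu_D)\ge-4b\,\mathbb E\sqrt\varepsilon-\mathrm{KL}(\nu\|\mu_D). \tag{10}
$$
Since $Z>\tau'$, we have $b\sqrt\varepsilon\le\exp[\{\tau-\tau'+o(1)\}\sqrt m/2]\to0$.

**Step 2: the divergence.** Use the coordinate $\ell=\log\{(1-x)/x\}$, so that $t=\log(1+e^\ell)$. In this coordinate, $\mu_D$ has density
$$
\frac{t^me^{-t}}{\Gamma(m+1)(1+e^{-\ell})}.
$$
By Stirling's formula, its negative logarithm is $\frac12\log(2\pi m)+R_m+o(1)$, where the $o(1)$ term is deterministic and
$$
R_m=t-m-m\log(t/m)+\log(1+e^{-\ell})\ge0 .
$$
Under $\nu$ we have $\ell=m+\sqrt mZ-\log W^2$, so $R_m\to Z^2/2$ almost surely. For $m\ge1$ we bound $R_m$ on two events.

* On $\{\ell\ge m/2\}$, use $0\le t-\ell\le1$ and the inequality $u-1-\log u\le(u-1)^2$ for $u\ge1/2$. This gives $R_m\le(|Z|+|\log W^2|+1)^2+1$, which is integrable.
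* On $\{\ell<m/2\}$, use $t\le m/2+1$ and $-\log t\le|\ell|+1$. This gives $R_m\le(m+1)(\log m+|\ell|+2)$, whose second moment grows polynomially in $m$. The event requires $\log W^2>m/2+\tau'\sqrt m$, so its probability is exponentially small.

Dominated convergence on the first event and Cauchy–Schwarz on the second give $\mathbb ER_m\to\mathbb EZ^2/2$.

Adding an independent variable cannot decrease differential entropy. The entropy of $\ell$ under $\nu$ is therefore at least that of $\sqrt mZ$, which equals
$$
\tfrac12\log(2\pi m)+\tfrac12\mathbb EZ^2+\log\{1-\Phi(\tau')\}.
$$
Subtracting gives $\mathrm{KL}(\nu\|\mu_D)\le-\log\{1-\Phi(\tau')\}+o(1)$. Together with (10), this completes the proof. ∎
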